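# Adapting to an unknown diagonal metric in convex optimization with fixed point constraints: the rate $n^{-1/4}$ and the need for infeasible queries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the best diagonal preconditioner for a convex stochastic optimization problem can be matched without being known, when the constraint is an arbitrary compact convex fixed point set in $\mathbb R^N$. A known preconditioner gives error $O(n^{-1/2})$ after $n$ oracle calls. We propose a method that does not know it and has error $O(\sqrt{\ln(nN)}\,n^{-1/4})$. The method calls the oracle outside the constraint set and requires the second-moment bound to hold there too. Two lower bounds, valid for randomized algorithms and noiseless oracles, complement this result. The exponent $1/4$ is optimal once $N$ is at least of order $n^{14}$. Moreover, every algorithm that queries only feasible points has worst-case error $\Omega(1/\ln^2 n)$ once $N$ is at least of order $n^3\ln^5 n$. Leaving the constraint set can therefore reduce the number of oracle calls from polynomial to polylogarithmic in $N$. A variant with an approximately feasible output accesses the constraint through a single quasinonexpansive mapping.

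**MSC:** 65K05; 68Q25; 90C15; 90C25

**Keywords:** Adaptive learning rate; Convex stochastic optimization; Diagonal preconditioner; Fixed point; Oracle complexity; Quasinonexpansive mapping

## 1 Introduction

The performance of the stochastic approximation (SA) method [1] depends on the metric in which it is run. Suppose that the constraint set $X$ lies in the unit ball of a diagonal positive-definite matrix $H$, and that the stochastic subgradients have second moment at most one in the dual norm. Then the SA method in the $H$-norm has error $O(n^{-1/2})$ in every dimension. Such a matrix is rarely known, so AdaGrad [2, 3], Adam [4], and AMSGrad [5] construct diagonal matrices from the observed subgradients. On a box, AdaGrad matches the best $H$ up to a constant.

Iiduka [6] brought these matrices to complicated constraint sets, represented as fixed point sets of quasinonexpansive mappings, with the aim of accelerating first-order fixed point methods. The bounds in [6] depend polynomially on the dimension and do not compare the method with the best matrix. This leaves a basic question: *how much of the benefit of the best diagonal matrix can an adaptive method obtain on a general convex set?*

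One feature of the method in [6] turns out to be decisive. Since it avoids projecting onto $X$, it samples subgradients at infeasible points. We show that such samples can supply information that feasible samples reveal only very slowly.

The first contribution is a method (Algorithm 1) whose rate depends only logarithmically on $N$, for every compact convex $X$ (Theorem 5.1). It can also be run with a quasinonexpansive mapping (Theorem 5.2). The second contribution is that its exponent is optimal in high dimension (Theorem 5.3). The third is that feasible methods admit no polynomial rate with polylogarithmic dependence on $N$ (Theorem 5.4). For the normalized class of Sect. 3, the worst-case errors over $X$ are as follows.

| Matrix $H$ | Query points | Error after $n$ calls |
|---|---|---|
| known | in $X$ | $O(n^{-1/2})$, by [1] |
| unknown | anywhere | $O(\sqrt{\ln(nN)}\,n^{-1/4})$, and $\Omega(n^{-1/4})$ if $N\gtrsim n^{14}$ |
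| unknown | in $X$ | $\Omega(1/\ln^2 n)$ if $N\gtrsim n^3\ln^5n$ |

Throughout, the moment bound is assumed outside $X$ as well as on $X$. The optimality statements concern the number of oracle calls.

## 2 Mathematical preliminaries

### 2.1 Definitions and propositions

Write $[m]:=\{1,\dots,m\}$. Let $\|\cdot\|$ be the Euclidean norm, $\mathbf e_i$ the coordinate vectors, $\mathbf 1$ the all-ones vector, and $\mathrm d(x,X)$ the distance from $x$ to $X$. Absolute values, squares, square roots, and inequalities of vectors are understood coordinatewise. For a positive-definite $H=\mathrm{diag}(h_i)$, put $\|x\|_H^2:=\sum_i h_ix_i^2$. Then
$$\langle |g|,|x|\rangle\le\|g\|_{H^{-1}}\|x\|_H .$$
The symbols $c_1,c_2,\dots$ denote positive absolute constants.

A mapping $Q:\mathbb R^N\to\mathbb R^N$ is *quasinonexpansive* if $\|Q(x)-u\|\le\|x-u\|$ for all $x$ and all $u\in\mathrm{Fix}(Q)$. Its fixed point set is closed and convex [7]. Conversely, each nonempty closed convex set is the fixed point set of its metric projection. We use the following standard facts.

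**Proposition 2.1**

(i) *If $Q$ is quasinonexpansive, $u\in\mathrm{Fix}(Q)$, and $d=x-Q(x)$, then $\langle d,u-x\rangle+\frac12\|d\|^2\le0$.*

(ii) *If $f$ is convex, $g\in\partial f(x)$, and $g'\in\partial f(x')$, then $\langle g-g',x-x'\rangle\ge0$.*

(iii) *For $\alpha_k\ge0$, with $0/0:=0$, we have $\sum_{k\le K}\alpha_k/(\sum_{l\le k}\alpha_l)^{1/2}\le2(\sum_{k\le K}\alpha_k)^{1/2}$.*

(iv) *An average of $m$ independent variables in $[-1,1]$ differs from its mean by more than $\eta$ with probability at most $2e^{-m\eta^2/2}$. A sum $Z$ of independent Bernoulli variables satisfies $\mathbb P(Z>t)\le\exp((e-1)\mathbb E[Z]-t)$.*

## 3 Convex stochastic optimization with an unknown diagonal metric

**Problem 3.1** Assume that

- (A1) $Q$ is quasinonexpansive and $\emptyset\ne X:=\mathrm{Fix}(Q)\subset C:=[-1,1]^N$;
- (A2) $f:\mathbb R^N\to\mathbb R$ is convex.

Find a point of $X$ at which $f$ attains $f^\star:=\min_X f$.

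The objective is accessed under the following conditions.

- (C1) Each oracle call uses an independent copy of a random element $\xi$.
- (C2) At any $x\in\mathbb R^N$, the oracle returns a jointly measurable $\mathsf G(x,\xi)$ with $\mathsf g(x):=\mathbb E[\mathsf G(x,\xi)]\in\partial f(x)$.
- (C3) A number $M>0$ is known such that $\mathbb E\|\mathsf G(x,\xi)\|^2\le M^2$ for all $x$.

Call a pair $(H,\gamma)$, with $H$ diagonal and positive-definite and $\gamma>0$, *admissible* if
$$\|x\|_H\le1\quad(x\in X),\qquad \mathbb E\|\mathsf G(x,\xi)\|_{H^{-1}}^2\le\gamma^2\quad(x\in\mathbb R^N).$$
Let $\Gamma$ be the infimum of $\gamma$ over admissible pairs. The choice $H=I/N$ shows that $\Gamma\le\sqrt N M$. Given an admissible pair, the SA method in the $H$-norm has error at most $2\gamma/\sqrt n$ [1]. Our algorithms are given neither such a pair nor $\Gamma$.

Let $\mathcal P(X)$ be the class of instances with $M=1$ and $\Gamma\le1$. The condition on $M$ is only a normalization. Indeed, if the coordinates are scaled so that $\max_X|x_i|=1$ for all $i$, then every admissible $H$ satisfies $H\preceq I$, so (C3) holds with $M=\gamma$.

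In the lower bounds, an *algorithm* may be randomized, knows $X$ completely, and has unlimited computing power. It makes $n$ adaptive calls and returns $\hat x\in X$. It is *feasible* if all its calls are at points of $X$.

### 3.1 Related problems and their algorithms

McMahan and Streeter [3] match the best diagonal matrix on boxes and on certain norm balls. On a general set, their guarantee involves the ratio of the widths of an outer and an inner box. Levy and Duchi [8] prove that diagonal scaling is minimax optimal on orthosymmetric, quadratically convex sets for a large class of prescribed gradient norms. The unified analysis of structured preconditioners in [9] measures $X$, in the diagonal case, by its $\ell_\infty$ radius.

Coordinatewise parameter-free and multi-scale methods [10–12] have regret bounds with leading term $\sum_i|u_i|(\sum_t g_{t,i}^2)^{1/2}$ against a point $u$, up to logarithms. This term has the desired size. However, the bounds also contain terms involving a priori bounds on the gradient entries, and these can exceed $\Gamma$ by a power of $N$. Carmon and Hinder [13] study the price of not knowing scalar parameters, namely the distance to a solution and the Lipschitz constant.

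To our knowledge, every earlier guarantee on $\mathcal P(X)$ for general $X$ contains a power of $N$.

## 4 Proposed algorithm

Fix a budget $n\ge2$ and set
$$\ell:=\ln(6nN),\quad a:=\frac1{nN},\quad K:=\Big\lceil\frac{\sqrt n}{2\ell}\Big\rceil,\quad J:=\Big\lfloor\frac n{2K}\Big\rfloor,\quad\lambda:=2\sqrt K .$$
Define $\varphi(s):=(|s|+a)\big(1+\ln(1+|s|/a)\big)$. Its derivative jumps upward at $0$, and $\varphi''(s)=1/(|s|+a)$ elsewhere. Thus $\varphi$ is $1/(B+a)$-strongly convex on $[-B,B]$, and
$$|s|+a\le\varphi(s)\le\ell\,(|s|+a)\qquad(|s|\le1).\tag{1}$$

---

**Algorithm 1** Set $\theta_1:=aM\mathbf 1$. For $j=1,\dots,J$, perform the following steps. Every call uses a fresh sample.

1. **Center.** Let $x_j$ minimize over $X$ the function
$$\Phi_j(x):=\sum_{l<j}\langle v_l,x\rangle+4\sum_i\theta_{j,i}\,\varphi(x_i).$$

2. **Descent in a box.** Set $z_{j,1}:=0$. For $k=1,\dots,K$, compute $g_{j,k}:=\mathsf G(x_j-z_{j,k},\xi)$ and
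$$z_{j,k+1}:=\operatorname*{argmin}_{|z|\le|x_j|}\Big\{-\langle g_{j,k},z\rangle+\langle\theta_j,|z|\rangle+\sum_i\frac{(\sum_{l\le k}g_{j,l,i}^2)^{1/2}}{2|x_{j,i}|}(z_i-z_{j,k,i})^2\Big\}.$$
Coordinates with $x_{j,i}=0$ stay at zero. Let $\bar z_j$ and $\bar g_j$ be the averages of $z_{j,k}$ and $g_{j,k}$ over $k\in[K]$.

3. **Probing.** For $k=1,\dots,K$, compute $p_{j,k}:=\mathsf G(\lambda w_{j,k},\xi)$, where
$$w_{j,k,i}:=\begin{cases}\bar z_{j,i}&\text{if }\sum_{l<k}p_{j,l,i}^2\le K\theta_{j,i}^2,\\0&\text{otherwise.}\end{cases}$$

4. **Update.** Let $v_j$ be $\bar g_j$ clipped coordinatewise to $[-\theta_j,\theta_j]$, and set
$$s_j:=\Big(\frac1K\sum_{k\le K}(g_{j,k}^2+p_{j,k}^2)\Big)^{1/2},\qquad\theta_{j+1}:=(\theta_j^2+s_j^2)^{1/2}.$$

Return $\hat x:=\frac1J\sum_{j\le J}x_j$.

---

The method makes $2JK\le n$ calls, all in the box $2n^{1/4}C$, and the moment bounds are needed only there. Apart from Step 1, it uses $O(N)$ arithmetic operations per call.

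Step 1 is a regularized leader step with a signed entropy of the kind used in [14, 15]. Step 2 is composite AdaGrad [2], and clipping at previously observed magnitudes comes from [16]. Ordinarily the clipping error must be paid at the iterates, which costs a power of $N$. Step 2 cancels this error by moving away from $x_j$. Step 3 then tests how strongly *any* subgradient of $f$ can react to that displacement. The coordinates switched off during the test have their thresholds raised, which happens only $O(\ell)$ times per coordinate in expectation.

The following three lemmas hold for every realization of the samples.

**Lemma 4.1** *For all $u\in X$,*
$$\sum_{j\le J}\langle v_j,x_j-u\rangle\le4\ell\,\langle\theta_{J+1},|u|+a\mathbf 1\rangle .$$

*Proof* Let $x\in X$, $d_i:=|x_i-x_{j,i}|$, and $m_i:=|x_i|+a$. Between $x_{j,i}$ and $x_i$, the function $\varphi$ is $1/(m_i+d_i)$-strongly convex. The minimality of $x_j$ therefore gives
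$$\Phi_j(x)\ge\Phi_j(x_j)+\sum_i\frac{2\theta_{j,i}d_i^2}{m_i+d_i}.$$
Since $|v_j|\le\theta_j$ and $|v_j|\le s_j$, we have $\theta_{j+1,i}-\theta_{j,i}\ge v_{j,i}^2/(3\theta_{j,i})$. Together with (1), this yields
$$\Phi_{j+1}(x)-\Phi_j(x_j)-\langle v_j,x_j\rangle\ge\sum_i\Big(\frac{2\theta_{j,i}d_i^2}{m_i+d_i}+\frac{4v_{j,i}^2m_i}{3\theta_{j,i}}-|v_{j,i}|d_i\Big).$$
Each summand is nonnegative. If $d_i\ge m_i$, its first term is at least $\theta_{j,i}d_i\ge|v_{j,i}|d_i$. Otherwise its first term is at least $\theta_{j,i}d_i^2/m_i$, and the arithmetic–geometric mean inequality applies. Hence
$$\min_X\Phi_{j+1}\ge\min_X\Phi_j+\langle v_j,x_j\rangle.\tag{2}$$
Sum (2) over $j$, and use $\Phi_1\ge0$, $\min_X\Phi_{J+1}\le\Phi_{J+1}(u)$, and (1). □

**Lemma 4.2** *For all $j$ and all $u\in\mathbb R^N$,*
$$\frac1K\sum_k\langle g_{j,k},x_j-z_{j,k}-u\rangle+\langle\theta_j,|\bar z_j|\rangle\le\langle v_j,x_j-u\rangle+\langle\theta_{j+1}-\theta_j,|u|\rangle+\frac{3}{\sqrt K}\langle s_j,|x_j|\rangle .$$

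*Proof* Fix a coordinate and suppress the indices $i,j$. Put $b:=|x|$. Suppose that $b>0$, and let $h_k:=(\sum_{l\le k}g_l^2)^{1/2}/b$. For $|z|\le b$, the definition of $z_{k+1}$ gives
$$-g_k(z_{k+1}-z)+\theta(|z_{k+1}|-|z|)\le\frac{h_k}2\big[(z_k-z)^2-(z_{k+1}-z)^2-(z_{k+1}-z_k)^2\big].$$
Add the inequality $g_k(z_{k+1}-z_k)\le g_k^2/(2h_k)+h_k(z_{k+1}-z_k)^2/2$ and sum over $k$. Since $z_1=0$ and $h_k$ is nondecreasing, Proposition 2.1(iii) shows that
$$\sum_k\big[-g_k(z_k-z)+\theta(|z_k|-|z|)\big]\le2b^2h_K+\sum_k\frac{g_k^2}{2h_k}\le3b\sqrt K\,s .$$
Let $\Delta:=\max\{|\bar g|-\theta,0\}$. Choose $z=b\,\mathrm{sign}(\bar g)$ if $\Delta>0$, and $z=0$ otherwise. Then
$$-\frac1K\sum_kg_kz_k+\theta|\bar z|\le-b\Delta+\frac{3bs}{\sqrt K}.\tag{3}$$
This inequality is trivial if $b=0$. Finally, $|\bar g-v|=\Delta$, so
$$\bar g(x-u)\le v(x-u)+b\Delta+|u|\Delta .$$
Moreover, $\Delta\le\theta_{j+1,i}-\theta_{j,i}$ because $|\bar g|\le s\le\theta_{j+1,i}$. Add the last display to (3) and sum over the coordinates. □

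**Lemma 4.3** *Let $S_j:=\{i:\theta_{j+1,i}^2>2\theta_{j,i}^2\}$. Then $w_{j,k,i}=\bar z_{j,i}$ for all $k\in[K]$ and $i\notin S_j$, and*
$$\frac1K\sum_k\langle p_{j,k},w_{j,k}\rangle\le\langle\theta_j,|\bar z_j|\rangle+\frac1{\sqrt K}\langle s_j,|x_j|\rangle .$$

*Proof* If the test in Step 3 fails at coordinate $i$, then $s_{j,i}>\theta_{j,i}$, so $i\in S_j$. For any $i$, let $k^*\in[K]$ be the last index at which the test holds. The Cauchy–Schwarz inequality gives $\sum_{k<k^*}|p_{j,k,i}|\le K\theta_{j,i}$. Also $|p_{j,k^*,i}|\le\sqrt K s_{j,i}$. Multiply by $|\bar z_{j,i}|$, use $|\bar z_j|\le|x_j|$, and sum over $i$. □

## 5 Convergence analyses and comparisons

### 5.1 Convergence analyses of Algorithm 1

**Theorem 5.1** *Suppose that* (A1), (A2), *and* (C1)–(C3) *hold, and let $n\ge2$. Algorithm 1 returns $\hat x\in X$ with*
$$\mathbb E[f(\hat x)]-f^\star\le54\Big(\Gamma+\frac Mn\Big)\frac{\sqrt{\ln(6nN)}}{n^{1/4}} .$$

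*Proof* Fix an admissible pair $(H,\gamma)$ and a solution $u$. By Jensen's inequality, $\|\mathsf g(x)\|_{H^{-1}}\le\gamma$ for all $x$. In particular, $f(\hat x)-f^\star\le2\gamma$, which settles the case $\sqrt n<2\ell$. Assume now that $\sqrt n\ge2\ell$.

Let $\hat g:=\mathsf g(\hat x)$ and $y_{j,k}:=x_j-z_{j,k}$. Averaging the subgradient inequalities at $\hat x$ gives
$$f(\hat x)\le\frac1{JK}\sum_{j,k}f(y_{j,k})+\frac1J\sum_j\langle\hat g,\bar z_j\rangle.\tag{4}$$
Let $L:=\max_i\#\{j:i\in S_j\}$. Lemma 4.3 and the Cauchy–Schwarz inequality imply
$$\sum_j\Big\langle\hat g,\bar z_j-\frac1K\sum_kw_{j,k}\Big\rangle\le\sum_j\sum_{i\in S_j}|\hat g_i||x_{j,i}|\le\sqrt L\,\|\hat g\|_{H^{-1}}\Big(\sum_j\|x_j\|_H^2\Big)^{1/2}\le\gamma\sqrt{LJ}.\tag{5}$$
For any $w$, Proposition 2.1(ii) gives $\langle\mathsf g(\lambda w)-\hat g,\lambda w-\hat x\rangle\ge0$. Since $\|\hat x\|_H\le1$, it follows that
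$$\langle\hat g,w\rangle\le\langle\mathsf g(\lambda w),w\rangle+\frac{2\gamma}\lambda=\langle\mathsf g(\lambda w),w\rangle+\frac\gamma{\sqrt K}.\tag{6}$$

Inequalities (4)–(6) hold for every realization, and together they eliminate $\hat g$. The points $y_{j,k}$ and $w_{j,k}$ are determined before their own samples are drawn. Taking expectations therefore yields
$$\mathbb E[f(\hat x)]-f^\star\le\frac1{JK}\,\mathbb E\sum_{j,k}\big[\langle g_{j,k},y_{j,k}-u\rangle+\langle p_{j,k},w_{j,k}\rangle\big]+\frac\gamma{\sqrt K}+\frac{\gamma\,\mathbb E\sqrt L}{\sqrt J}.$$
When Lemmas 4.2 and 4.3 are added, the terms $\langle\theta_j,|\bar z_j|\rangle$ cancel. We also have $\mathbb E\langle s_j,|x_j|\rangle\le\mathbb E\|s_j\|_{H^{-1}}\le\sqrt2\,\gamma$. Lemma 4.1 now gives
$$\mathbb E[f(\hat x)]-f^\star\le\frac{5\ell}J\,\mathbb E\langle\theta_{J+1},|u|+a\mathbf 1\rangle+\frac{7\gamma}{\sqrt K}+\frac{\gamma\,\mathbb E\sqrt L}{\sqrt J}.\tag{7}$$

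Put $\bar s:=(\sum_js_j^2)^{1/2}$. Then $\theta_{J+1}\le aM\mathbf 1+\bar s$, $\ \mathbb E\|\bar s\|_{H^{-1}}^2\le2J\gamma^2$, and $\mathbb E\|\bar s\|^2\le2JM^2$. Consequently,
$$\mathbb E\langle\theta_{J+1},|u|+a\mathbf 1\rangle\le2aMN+\sqrt{2J}\,\gamma+a\sqrt{2JN}\,M\le4\sqrt J\Big(\gamma+\frac Mn\Big).\tag{8}$$
The definition of $S_j$ implies $2^L\le1+\|\bar s\|^2/(aM)^2$. By Jensen's inequality,
$$\mathbb E[L]\le\log_2(1+2Jn^2N^2)\le5\ell,$$
so $\mathbb E\sqrt L\le2\ell$. The right-hand side of (7) is therefore at most
$$\Big(\gamma+\frac Mn\Big)\Big(\frac{22\ell}{\sqrt J}+\frac7{\sqrt K}\Big).$$
Finally, $\sqrt n/(2\ell)\le K\le\sqrt n/\ell$ and $J\ge n/(4K)\ge\ell\sqrt n/4$. Substitute these bounds and take the infimum over admissible pairs. □

Step 1 can be carried out approximately using only $Q$. Given $\delta>0$, replace it by the following loop.

**Step 1′.** Let $x$ minimize $\Phi_j$ over $C$, and put $d:=x-Q(x)$. If $\|d\|\le\delta$, set $x_j:=x$. Otherwise add the affine function
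$$y\mapsto aM\big(\langle d,y-x\rangle+\tfrac12\|d\|^2\big)\tag{9}$$
to $\Phi_j$ and to all later $\Phi_l$, and repeat.

Each minimization is separable and has a closed-form solution. The use of the half-spaces in Proposition 2.1(i) follows [7]. Define
$$X_\delta:=\{x\in C:\|x-Q(x)\|\le\delta\},\qquad\varrho:=\sup_{x\in X_\delta}\mathrm d(x,X).$$
If $Q$ is continuous, compactness shows that $\varrho\to0$ as $\delta\to0$.

**Theorem 5.2** *Under the assumptions of Theorem 5.1, Algorithm 1 with Step 1′ satisfies $\mathrm d(\hat x,X)\le\varrho$ and*
$$\mathbb E[f(\hat x)]-f^\star\le80\Big(\Gamma+\varrho M+\frac Mn\Big)\frac{\sqrt{\ln(6nN)}}{n^{1/4}}.$$
*The expected number of evaluations of $Q$ is at most $n+70\,\ell\,n^2N^{3/2}\delta^{-2}$.*

*Proof* The function $\Phi_j$ is $2aM$-strongly convex on $C$. Adding (9) therefore raises its minimum by at least
$$aM\min_{y}\big\{\|y-x\|^2+\langle d,y-x\rangle+\tfrac12\|d\|^2\big\}=\tfrac14aM\|d\|^2>\tfrac14aM\delta^2 .$$
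By Proposition 2.1(i), it does not raise the value at any $u\in X$. Hence the loop terminates.

The proof of (2) applies on $C$ and is unaffected by affine terms common to $\Phi_j$ and $\Phi_{j+1}$. If $\kappa$ is the total number of additions of (9), we obtain, for $u\in X$,
$$\sum_j\langle v_j,x_j-u\rangle+\tfrac14\kappa aM\delta^2\le4\ell\,\langle\theta_{J+1},|u|+a\mathbf 1\rangle.\tag{10}$$
All $x_j$ lie in $X_\delta$, so $\mathrm d(\hat x,X)\le\varrho$ by convexity. With (10) in place of Lemma 4.1, the proof of Theorem 5.1 gives its bound with $\Gamma$ replaced by the constant $\Gamma_\delta$ defined from $X_\delta$.

Let $(H,\gamma)$ be admissible for $X$, and let $H':=\mathrm{diag}(\min\{h_i,M^2/\gamma^2\})$. Then $\mathbb E\|\mathsf G(x,\xi)\|_{H'^{-1}}^2\le2\gamma^2$, and $\|x\|_{H'}\le1+\varrho M/\gamma$ on $X_\delta$. Rescaling $H'$ gives $\Gamma_\delta\le\sqrt2(\Gamma+\varrho M)$, which proves the error bound.

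Finally, apply (8) with $\gamma=\sqrt NM$, and note that $\mathbb E|\langle v_j,x_j-u\rangle|\le2\sqrt NM$. Then (10) yields
$$\mathbb E[\kappa]\le4nN^{3/2}\delta^{-2}(32\ell\sqrt J+2J)\le70\,\ell\,n^2N^{3/2}\delta^{-2}.$$
The number of evaluations is $J+\kappa$. □

### 5.2 Optimality of the exponent

Both lower bounds use a maximum of pieces that are revealed in order, as in [17, 18]. The new task is to give every instance an admissible *diagonal* matrix while the set $X$ stays fixed and known. For this we label the nodes of a tree at random, in the spirit of tree codes [19].

A word $\sigma$ has prefixes $\sigma_{\le t}$. It suffices to treat deterministic algorithms against a uniformly random $\sigma$, since one may condition on the algorithm's own randomness. Dummy coordinates extend each construction to larger $N$.

**Theorem 5.3** *Let $n\ge1$ and $N\ge c_1n^{14}$. There is a polytope $X\subset[-1,1]^N$ such that every algorithm making $n$ calls, at arbitrary points of $\mathbb R^N$, has*
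$$\mathbb E[f(\hat x)]-f^\star\ge\frac1{120\,n^{1/4}}$$
*on some instance in $\mathcal P(X)$. This holds even for a noiseless oracle that also returns function values.*

*Proof* Let $T:=\lceil\sqrt{n+1}\rceil$, $d:=T^2$, and $b:=3600T^{11}$. Instances are indexed by $\sigma\in[b]^d$.

*One random layer.* Give each word $v$ of length at most $d$ a mark $\zeta(v)\in\{0,1\}$ with mean $1/T$ and a uniform label $c(v)\in[T]$, all independently. For $k\in[T]$, *stage $k$* consists of the depths $(k-1)T<t\le kT$. It is *marked* for $\sigma$ if $\zeta(\sigma_{\le t})=1$ at one of these depths. Its coordinate in $\mathbb R^{T\times T}$ is $i_k^\sigma:=(k,c(\sigma_{\le(k-1)T}))$. For $t$ in stage $k$, define
$$\tilde g_t^\sigma:=\Big(\zeta(\sigma_{\le t})-\frac1T\Big)\prod_{(k-1)T<s<t}\big(1-\zeta(\sigma_{\le s})\big)\,\mathbf e_{i_k^\sigma},\qquad\tilde u^\sigma:=\sum_{k\text{ unmarked}}\mathbf e_{i_k^\sigma}.$$
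Let $\tilde H^\sigma$ be diagonal, with entry $1$ at $i_k^\sigma$ for each marked stage $k$ and entry $1/T$ elsewhere. For all $\sigma,\tau,t$,
$$\mathbb E\langle\tilde g_t^\sigma,\tilde u^\sigma\rangle=-\frac1T\Big(1-\frac1T\Big)^T\le-\frac1{4T},\qquad\mathbb E\|\tilde g_t^\sigma\|^2_{(\tilde H^\sigma)^{-1}}\le\frac2T,\qquad\mathbb E\Big[\frac1T\|\tilde u^\tau\|^2_{\tilde H^\sigma}\Big]\le\frac3T,$$
and
$$\mathbb E\langle\tilde g_t^\sigma,\tilde g_t^\tau\rangle=0\qquad\text{if }\sigma_{\le t}\ne\tau_{\le t}.$$

For the second relation, the squared norm is at most $1$ if $\zeta(\sigma_{\le t})=1$, and at most $1/T$ otherwise. For the third, $\|\tilde u^\tau\|^2_{\tilde H^\sigma}$ is at most $1$ plus the number of stages that are marked for $\sigma$, unmarked for $\tau$, and have $i_k^\sigma=i_k^\tau$. Stages completed before the words differ contribute nothing to this number. The stage in which they first differ contributes at most $1$. Each later stage contributes with probability at most $1/T$. The last relation holds because $\zeta(\sigma_{\le t})-1/T$ is centered and independent of the other factors.

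*Many layers.* These relations involve at most $4db^{2d}$ random variables, all in $[-1,1]$. By Proposition 2.1(iv), we can fix $m=O(b^2d\ln b)=O(T^{25})$ layers such that each average over the layers is within $1/b$ of its expectation. In dimension $mT^2=O(n^{14})$, form the direct sums
$$g_t^\sigma:=\frac1m\bigoplus\tilde g_t^\sigma,\qquad u^\sigma:=\bigoplus\tilde u^\sigma,\qquad H^\sigma:=\frac1{4m}\bigoplus\tilde H^\sigma,$$
and let $X:=\mathrm{conv}\{u^\tau:\tau\in[b]^d\}$. Then
$$\langle g_t^\sigma,u^\sigma\rangle\le-\frac1{5T},\qquad\|g_t^\sigma\|^2_{(H^\sigma)^{-1}}\le\frac{12}T,\qquad\|x\|_{H^\sigma}\le1\quad(x\in X).\tag{11}$$
Also $\|g_t^\sigma\|^2\le1/m$, and $|\langle g_t^\sigma,g_t^\tau\rangle|\le1/(bm)$ if $\sigma_{\le t}\ne\tau_{\le t}$.

Let $\nu(x):=\|x\|/\sqrt{mT}$ and $\beta:=1/(10T^3)$, and define
$$f^\sigma(x):=\max_{t\in[d]}\big\{\langle g_t^\sigma,x\rangle+\beta(d+1-t)\nu(x)\big\}.$$
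The oracle uses the first active piece, with a fixed choice of subgradient for $\nu$. Since $\nu(u^\sigma)\le1$, (11) gives $\min_Xf^\sigma\le-1/(10T)$. Since $\nu\le2\|\cdot\|_{H^\sigma}$, all subgradients have $(H^\sigma)^{-1}$-norm at most $4/\sqrt T$. As $H^\sigma\preceq I$, the instance $(\sqrt T/4)f^\sigma$ belongs to $\mathcal P(X)$.

*One piece per call.* Consider the auxiliary run in which call $t$ is answered using only the first $t$ pieces. Denote its queries by $x_1,\dots,x_n$ and its output by $x_{n+1}$. Then $x_t$ depends only on $\sigma_{\le t-1}$. Given this prefix, for $s\ge t$ the vector $g_s^\sigma$ is uniform over a list of $B\ge b$ vectors. Their Gram matrix has absolute row sums, and hence norm, at most $(1+B/b)/m$. Therefore
$$\mathbb E\big[\langle g_s^\sigma,x_t\rangle^2\,\big|\,\sigma_{\le t-1}\big]\le\frac{2\|x_t\|^2}{bm}=\frac{2T}b\,\nu(x_t)^2 .$$
By Markov's inequality, $|\langle g_s^\sigma,x_t\rangle|>\beta\nu(x_t)/3$ has probability at most $1/(2T^4)$. There are at most $T^4$ pairs $t\le s$, so with probability at least $1/2$ none of these events occurs.

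In that case, piece $t$ is at least as large at $x_t$ as every later piece, so the auxiliary and true runs coincide. Piece $n+1$ then shows that $f^\sigma(x_{n+1})\ge0$. The expected error on the scaled instance is thus at least
$$\frac12\cdot\frac{\sqrt T}4\cdot\frac1{10T}=\frac1{80\sqrt T}.$$
Since $T\le2\sqrt n$, the theorem follows. □

### 5.3 Comparison with feasible algorithms

**Theorem 5.4** *Let $n\ge1$ and $N\ge c_2n^3\ln^5(2n)$. There is a polytope $X\subset[-1,1]^N$ such that every feasible algorithm making $n$ calls has*
$$\mathbb E[f(\hat x)]-f^\star\ge\frac{c_3}{\ln^2(2n)}$$
*on some instance in $\mathcal P(X)$. This holds even for a noiseless oracle that also returns function values.*

*Proof* Let $T\ge2$ be the smallest power of two with $n\log_2(4T)\le T$. Define $r$ by $2^r=8T$, and put $\Sigma:=\{0,1\}^r$ and $m:=rT$. Instances are indexed by $\sigma\in\Sigma^T$.

*The set.* For each $l\in[m]$ and each word $v$ over $\Sigma$ of length less than $T$, we will fix some $\chi_l(v)\in\Sigma$. Define labels by $c_l(\emptyset):=0$ and $c_l(vs):=s\oplus\chi_l(v)$ for $s\in\Sigma$, where $\oplus$ is bitwise addition.

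For $q\in[T]$, let $q^-$ be $q$ minus the largest power of two dividing $q$, as in Fenwick's indexing [20]. Call $q-q^-$ the *length* of $q$. There are at most $r$ lengths, and the intervals $[q^-,q]$ of any one length are disjoint. The chain $\mathcal C(t):=\{t,t^-,(t^-)^-,\dots\}\setminus\{0\}$ has at most $r$ elements.

Let $W_{q,l}^\sigma\in\{0,1\}^{2r}$ be the concatenation of $c_l(\sigma_{\le q^-})$ and $c_l(\sigma_{\le q})$. For $0\le k\le r$, let $W_{q,l}^\sigma[k]$ consist of its bits $k+1,\dots,k+r$. The coordinates of the space are
$$(q,l,k,w)\in[T]\times[m]\times[r]\times\{0,1\}^{r+1},$$
so the dimension is $N_0=16r^2T^3=O(n^3\ln^5(2n))$. Writing $w'$ and $w''$ for the first and last $r$ bits of $w$, set
$$u^\tau_{(q,l,k,w)}:=\mathbb 1\{w'=W^\tau_{q,l}[k-1]\}-\mathbb 1\{w''=W^\tau_{q,l}[k]\},\qquad X:=\mathrm{conv}\{u^\tau:\tau\in\Sigma^T\}.$$

*The pieces.* Let $i^\sigma(q,l,k)$ be the coordinate $(q,l,k,w)$ in which $w$ consists of bits $k,\dots,k+r$ of $W^\sigma_{q,l}$. Let $I^\sigma$ be the set of all these coordinates. With $\delta_{q,l,k}:=\mathbb 1\{W^\sigma_{q,l}[k]=W^\tau_{q,l}[k]\}$, we have
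$$u^\tau_{i^\sigma(q,l,k)}=\delta_{q,l,k-1}-\delta_{q,l,k}.\tag{12}$$
Define
$$g_t^\sigma:=\frac1m\sum_{q\in\mathcal C(t)}\sum_{l\in[m]}\sum_{k\in[r]}\mathbf e_{i^\sigma(q,l,k)},\qquad\pi_t^\sigma(x):=1-\langle g_t^\sigma,x\rangle .$$
These depend only on $\sigma_{\le t}$, and $\|g_t^\sigma\|^2\le r^2/m$. The sum of (12) telescopes first in $k$ and then along the chain, giving
$$\pi_t^\sigma(u^\tau)=\frac1m\#\{l:c_l(\sigma_{\le t})=c_l(\tau_{\le t})\}.$$
For fixed $\sigma_{\le t-1}$, $\tau$, and $l$, exactly one value of $\sigma_t$ makes the two labels equal. Hence, for all $x\in X$,
$$\pi_t^\sigma(x)\ge0,\qquad\sum_{\sigma_t\in\Sigma}\pi_t^\sigma(x)=1,\qquad\pi_t^\sigma(u^\sigma)=1.\tag{13}$$

*The metric.* We claim that the $\chi_l(v)$ can be chosen so that
$$\sum_{i\in I^\sigma}(u_i^\tau)^2\le9r^2m\qquad\text{for all }\sigma,\tau.\tag{14}$$
Choose them independently and uniformly. The sum vanishes if $\sigma=\tau$. Otherwise, let $j$ be the first position at which the words differ. By (12), indices $q<j$ contribute nothing. At most $r$ indices satisfy $q^-\le j\le q$, and together they contribute at most $r^2m$.

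It remains to consider $q^->j$. The differences $c_l(\sigma_{\le t})\oplus c_l(\tau_{\le t})$, for $t>j$ and $l\in[m]$, are independent and uniform. Fix $k\in\{0,\dots,r\}$ and a length. The corresponding variables $\delta_{q,l,k}$ are then independent with mean $1/(8T)$, and there are at most $mT$ of them. By Proposition 2.1(iv), their sum exceeds $3m$ with probability at most $e^{-2m}$.

There are at most $4^mr(r+1)<e^{2m}$ choices of $\sigma$, $\tau$, $k$, and the length. Thus all these sums are at most $3m$ for some choice of the $\chi_l(v)$. The square of (12) is at most $\delta_{q,l,k-1}+\delta_{q,l,k}$, so the left-hand side of (14) is at most $r^2m+6mr(r+1)$. Since $r\ge4$, this proves (14).

Let $H^\sigma$ have diagonal entries $1/(10r^2m)$ on $I^\sigma$ and $1/(10N_0)$ elsewhere. Then $H^\sigma\preceq I$, $\ \|x\|_{H^\sigma}\le1$ on $X$, and $\|g_t^\sigma\|_{(H^\sigma)^{-1}}\le4r^2$. Therefore $f^\sigma/(4r^2)\in\mathcal P(X)$, where
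$$f^\sigma(x):=\max_{t\in[T]}\Big\{1-\pi_t^\sigma(x)-\frac t{2T}\Big\}.$$
The oracle uses the first active piece. By (13), $\min_Xf^\sigma<0$.

*Counting successful runs.* If piece $t$ is active at $x\in X$, then $\pi_t^\sigma(x)\ge0$ implies
$$\pi_s^\sigma(x)\ge\frac1{2T}\tag{15}$$
for every $s<t$. If $f^\sigma(x)\le1/4$, then (15) holds for every $s\in[T]$. On the other hand, fix $x\in X$ and $\sigma_{\le s-1}$. By (13), at most $2T$ of the $8T$ values of $\sigma_s$ satisfy (15).

Fix a list $(t_1,\dots,t_n)\in[T]^n$, and consider the event that the oracle uses exactly these pieces and $f^\sigma(\hat x)\le1/4$. For each position $s$ not in the list, take the first query $j$ with $t_j>s$, or take the output if there is no such query. With the list fixed, this point of $X$ is a function of $\sigma_{\le s-1}$. On the event, it satisfies (15). Revealing the letters of $\sigma$ in order shows that the event has probability at most $4^{-(T-n)}$. Summing over all lists gives
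$$\mathbb P\big(f^\sigma(\hat x)\le\tfrac14\big)\le(4T)^n4^{-T}\le2^{-T}\le\tfrac14 .$$
The expected error on the scaled instance is at least $3/(64r^2)$, and $r=O(\ln(2n))$. □

Theorems 5.1 and 5.4 give an exponential separation on a single class of problems.

**Corollary 5.1** *For all sufficiently large $N$, there is a polytope $X\subset[-1,1]^N$ with the following property. To reach expected error $c_4/\ln^2N$ on all of $\mathcal P(X)$, every feasible algorithm needs $\Omega(N^{1/3}/\ln^{5/3}N)$ calls, whereas Algorithm 1 needs $O(\ln^{10}N)$ calls.*

*Proof* Apply Theorem 5.4 with $n$ a sufficiently small multiple of $N^{1/3}/\ln^{5/3}N$, and take $c_4:=c_3/2$. Apply Theorem 5.1 with $n$ a sufficiently large multiple of $\ln^{10}N$. □

Theorem 5.4 covers projected AdaGrad, Adam, and AMSGrad started in $X$, with any parameters, including algorithm (22) of [6]. It also covers mirror descent and every online-to-batch conversion of a regret minimizer that plays in $X$. It does not cover the general method of [6], whose iterates may leave $X$. That method is subject to Theorem 5.3 once its output is mapped into $X$.

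## 6 Conclusion

We studied convex stochastic optimization over a general compact convex fixed point set when a good diagonal metric exists but is unknown. If the oracle and its second-moment bound extend outside the set, the worst-case error in sufficiently high polynomial dimension is $n^{-1/4}$, up to a factor $\sqrt{\ln(nN)}$. In this regime, not knowing the metric raises the sample complexity from $\varepsilon^{-2}$ to $\varepsilon^{-4}$, up to logarithms. If queries are confined to the set, no polynomial rate with polylogarithmic dependence on the dimension is possible.

We have not optimized the dimension threshold in Theorem 5.3 or the number of mapping evaluations in Theorem 5.2. It also remains open how far from $X$ an optimal method must query.
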